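# Tight Limitations on Learning μ-Formula Heuristics Without False Positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A μ-formula is a Boolean formula in which no variable is repeated. Pitt and Valiant showed that, unless R = NP, no efficient learner of μ-formulas on $N$ variables can find a μ-formula that has no false positives and accepts a fraction $\exp(-N^{1/3})$ of the positive examples. It is determined here how far that bound can be improved. Let $\beta=0.694\ldots$ be the binary logarithm of the golden ratio. For fixed confidence, unlimited computation, and $m$ examples, $N^6\le m\le 2^N$, the best fraction that can be guaranteed for all distributions is $2^{-N+s}$, where
$$s=N^{\beta\pm o(1)}(\log m)^{1-\beta}.$$
The negative half needs no unproved assumption and holds for every representation of hypotheses. The positive half rests on a simultaneous shrinkage theorem for many μ-formulas. Under a pseudorandomness assumption on juntas, polynomial-time learners that output μ-formulas are further limited to the fraction $N^{O(1)}2^{-N}$ for infinitely many $N$.

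Categories and Subject Descriptors: F.1.3 **[Computation by Abstract Devices]**: Complexity Classes; I.2.6 **[Artificial Intelligence]**: Learning—*concept learning*

General Terms: Theory

Additional Key Words and Phrases: Amplification, one-sided error, read-once formulas, shrinkage

## 1. *Introduction*

When a concept is too difficult to learn, one may settle for a sufficient condition: a rule that recognizes some of its instances and never raises a false alarm. Pitt and Valiant [19, Section 6] studied such rules as *heuristics with no false positives* (NFP). Their Theorem 6.2 says that, unless R = NP, an efficient learner of μ-formulas cannot produce a μ-formula of this kind that covers a fraction $\exp(-N^{1/3})$ of the positive examples. Using more blocks in their reduction gives $\exp(-N^{1-\gamma})$ for any fixed $\gamma>0$.

This leaves open what fraction can be covered, and whether more time or a richer representation would help. We determine the optimal fraction for unrestricted learners, including the order of the second term in its exponent.

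A *μ-formula*, or read-once formula, is a constant or a formula over AND, OR, and NOT in which no variable is repeated. We take its gates to be binary and its negations to be at the leaves. A Boolean function is identified with the set of vectors that it accepts. Thus a monomial is a *subcube* of $\{0,1\}^N$, whose *free* variables are those it does not mention. Logarithms are binary, except for $\ln$.

A *learner* for an unknown μ-formula $f$ may draw independent examples from a distribution $D^+$ on $f^{-1}(1)$ and from a distribution $D^-$ on $f^{-1}(0)$. It may be randomized, and it outputs a set $g\subseteq\{0,1\}^N$. Unless stated otherwise, neither its computation nor the form of $g$ is restricted.

*Definition* 1.1. A learner achieves *gain* $s$ with *confidence* $1-\epsilon$ on $N$ variables if, for every μ-formula $f$ and all $D^+,D^-$, with probability at least $1-\epsilon$ its output satisfies
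$$D^-(g)=0\qquad\text{and}\qquad D^+(g)\ge 2^{-N+s}.$$

This is the success criterion for heuristic NFP-learning in [19], with $h=2^{-N+s}$. We hold $\epsilon$ fixed, as the proof of their Theorem 6.2 permits. A negative result for one fixed $\epsilon$ implies nonlearnability in their sense, which quantifies over all $\epsilon$. Our positive results are claimed only for fixed $\epsilon$.

A learner that outputs a single positive example has gain $-\log(1/\epsilon)$, because the vectors of probability below $\epsilon2^{-N}$ have total probability below $\epsilon$. The gain therefore measures the progress made beyond remembering one example. Throughout,
$$\beta=\log\frac{1+\sqrt5}{2}=0.694\ldots,\qquad \theta=1-\beta=\log(\sqrt5-1),\qquad \alpha=1/\theta=3.27\ldots.$$

The results are as follows.

— With $m$ examples and fixed confidence, the gain is $O(N^\beta(\log mN)^\theta\log^2N)$, even if membership queries are allowed (Theorem 3.2). With polynomially many examples, the fraction $\exp(-N^{1/3})$ is thus replaced by $2^{-N+N^{0.695}}$, unconditionally and for all representations.

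— For fixed $\gamma,\epsilon>0$ and $N^6\le m\le2^N$, a computationally unrestricted learner achieves gain $N^{\beta-\gamma}(\log m)^\theta$ for every distribution. With $N^6$ examples, gain $N^{\beta-\gamma}$ is achieved by a monomial (Theorem 5.3).

— If juntas are pseudorandom in the sense of Assumption 6.1, a polynomial-time learner that outputs μ-formulas with confidence $2/3$ has gain $O(\log N)$ for infinitely many $N$ (Theorem 6.2).

Section 2 discusses earlier work, and Section 3 proves the first result. Section 4 proves a structural theorem on families of μ-formulas, from which Section 5 derives the second. Section 6 proves the third.

## 2. *Previous Work*

Natarajan [17] characterized learning with one-sided error when nearly all positive examples must be covered; see also Kivinen [15] and the recent comparison of positive-only models in [2]. That one-sided error can be impossible for lack of information is familiar from this work. Our concern is how much can be covered when it is impossible.

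Bshouty and Burroughs [6] studied heuristic learning through the approximability of one-sided agreement problems. Kanade and Thaler [13] give algorithms for a model that tolerates a small rate of false positives. With two-sided error, μ-formulas are hard to learn from examples under cryptographic assumptions [14], but are learnable with membership queries [1]. We know of no earlier determination of the optimal fraction in [19, Theorem 6.2].

The exponent $\alpha$ comes from circuit complexity. Valiant [21] constructed read-once amplifiers with this exponent, and Boppana [5] proved it optimal. Goldman, Kearns, and Schapire [7] used amplifiers to identify certain formulas from examples. Paterson and Zwick [18] conjectured that $\alpha$ is the shrinkage exponent of read-once formulas, and Håstad, Razborov, and Yao [9] proved this. Our negative result uses Valiant's construction, and our positive result uses the theorem of [9].

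Several techniques below are borrowed. Obtaining concentrated shrinkage by cutting a formula into pieces and restricting in stages follows Impagliazzo, Meka, and Zuckerman [12]. Simplifying many functions at once by querying the variables of those that resist is the idea behind the multi-switching lemmas of [8, 11]. Section 5 uses the Occam argument of [4] and the bound on cumulative information familiar from Bayesian learning [10].

## 3. *Large Heuristics Are Not NFP-Learnable*

We construct a random μ-formula that accepts nearly every vector of a half-cube, so that its examples reveal almost nothing. Nevertheless, it is likely to reject some member of any large set chosen in advance.

3.1 A SHARP THRESHOLD. Write $\Pr_t$ for probability when the variables independently equal 1 with probability $t$. The following is Valiant's amplifier [21], adjusted to unbiased inputs.

LEMMA 3.1. *For large $N$ and $1/N\le\eta\le1/2$, there is a monotone μ-formula $W$ with $O(\eta^{-\alpha}\log^3N)$ leaves such that*
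$$\Pr\nolimits_{1/2}[W=1]\ge\tfrac12,\qquad \Pr\nolimits_{1/2-\eta}[W=1]\le N^{-2}.$$

PROOF. Let $\psi=(\sqrt5-1)/2$. Choose $q\in[\psi,\psi+\eta/4]$ with binary expansion $0.b_1\cdots b_r$, where $b_r=1$ and $r=O(\log N)$. Then $1/2<q<3/4$. Put
$$G=z_1\circ_1(z_2\circ_2(\cdots(z_{r-1}\circ_{r-1}z_r))),$$
where $\circ_i$ is OR if $b_i=1$ and AND otherwise. By induction, $\Pr_{1/2}[G=1]=q$. The top gate is OR, and its second input is monotone and equals 0 with probability $2-2q$ under $\Pr_{1/2}$. Hence
$$\Pr\nolimits_{1/2-\eta}[G=0]\ge(\tfrac12+\eta)(2-2q)\ge1-q+\eta/2,$$
and so $\Pr_{1/2-\eta}[G=1]\le\psi-\eta/4$.

A *step* replaces a formula by the OR of two ANDs of four disjoint copies of it. This multiplies the number of leaves by 4 and changes the acceptance probability from $t$ to $A(t)=2t^2-t^4$. The function $A$ is increasing on $[0,1]$, fixes $\psi$, and has derivative $\kappa=(\sqrt5-1)^2=4^\theta$ there. Starting from $G$, the acceptance probability under $\Pr_{1/2}$ therefore stays at least $\psi$.

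Let $\psi-e_j$ be the acceptance probability under $\Pr_{1/2-\eta}$ after $j$ steps. Since $|A''|\le8$, Taylor's theorem gives
$$e_{j+1}\ge\kappa e_j(1-3e_j).$$
While $e_j\le1/20$, the sequence grows by a factor of at least $5/4$. These terms therefore sum to at most $1/4$, and the product of their factors $1-3e_j$ is at least $1/4$. As $e_0\ge\eta/4$, we reach $e_j>1/20$ within $\log_\kappa(1/\eta)+O(1)$ steps.

We have $t-A(t)=t(1-t)(1-t-t^2)>0$ on $(0,\psi)$, so a constant number of further steps brings the probability below $1/4$. Finally, $2A(t)\le(2t)^2$, so another $\lceil\log(2\log N)\rceil$ steps bring it below $N^{-2}$. The number of leaves is $r\cdot O(\eta^{-\alpha}\log^2N)$. □

3.2 THE LOWER BOUND. Suppose that $f$ rejects the all-zero vector $\vec0$ and that the learner draws at most $m$ examples. The *masked* negative distribution returns $\vec0$ with probability $1-1/(mN)$, and otherwise a uniform element of $f^{-1}(0)$. For this distribution, $D^-(g)=0$ holds exactly when $g\subseteq f$.

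THEOREM 3.2. *There is a constant $C$ such that the following holds for all large $N$ and all $m\ge1$. For every learner that uses at most $m$ examples and membership queries in total, there are a μ-formula $f$ and distributions $D^+,D^-$ for which*
$$\Pr\Big[D^-(g)=0\ \text{ and }\ D^+(g)\ge2^{-N+CN^\beta(\log mN)^\theta\log^2N}\Big]\le\frac3N.$$
*Moreover, $D^+$ is uniform on $f^{-1}(1)$.*

PROOF. Put
$$n=N-1,\qquad\lambda=\lceil\log mN\rceil,\qquad\eta=C_1(\lambda\log^3N/N)^\theta,$$
where $C_1\ge1$ is a large constant, and put $d=\lceil4\eta n\rceil$ and $s=d\log N+2$. Since $3\theta<1$, we have $s=O(N^\beta\lambda^\theta\log^2N)$. It suffices to prove the bound with coverage $2^{-N+s}$. If $\eta>1/4$, then $s>N$ and there is nothing to prove. Assume $\eta\le1/4$, which implies $\lambda\le N$.

Let $V$ be the OR of $\lambda$ disjoint copies of the formula of Lemma 3.1. For large $C_1$ it has at most $n$ leaves, and we regard it as a function of $n$ variables. It satisfies
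$$\Pr\nolimits_{1/2}[V=0]\le\frac1{mN},\qquad\Pr\nolimits_{1/2-\eta}[V=1]\le\frac1N.\tag{1}$$
Choose $v\in\{0,1\}^n$ and a permutation $\pi$ of the coordinates uniformly and independently. The target is the μ-formula
$$f(x_0,x)=x_0\wedge V(\pi(x\oplus v)).$$
Let $D^+$ be uniform on $f^{-1}(1)$, and let $D^-$ be masked.

Consider a *blank run* of the learner, in which positive examples are uniform subject to $x_0=1$, negative examples are $\vec0$, and a query $(x_0,x)$ is answered by $x_0$. This run is independent of $(v,\pi)$. By (1), each of its examples can be coupled with a real one so that they differ with probability at most $1/(mN)$. Since $v$ is uniform, each of its queries is answered incorrectly with probability at most $1/(mN)$. The blank and real runs thus agree except with probability $1/N$.

Fix an output $g$ of the blank run, and let $g'=\{x:(1,x)\in g\}$. Every vector has $D^+$-probability at most $2^{-N+2}$, so the required coverage is possible only if
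$$|g'|\ge N^d>\sum_{i<d}\binom ni.$$
In that case Sauer's lemma [20] gives a set $R$ of $d$ coordinates on which the members of $g'$ exhibit all $2^d$ patterns. Fix one member for each pattern, and let $y$ be the one that agrees with $v$ on $R$.

The vector $y$ depends only on the coordinates of $v$ in $R$. Therefore $y\oplus v$ is zero on $R$ and uniform elsewhere. Let $a_j$ be the probability that $V$ accepts a uniform vector after a uniformly chosen set of $j$ coordinates is set to zero. We have shown that
$$\Pr[g\subseteq f]\le\Pr[f(1,y)=1]=a_d.$$

Since $V$ is monotone, $a_j$ is nonincreasing. Zeroing each coordinate of a uniform vector independently with probability $2\eta$ produces the distribution $\Pr_{1/2-\eta}$. By Markov's inequality, at most $d$ coordinates are selected with probability at least $1/2$. Thus (1) gives $a_d/2\le1/N$.

The real run consequently succeeds with probability at most $3/N$ on average over $(v,\pi)$, and hence for some choice of $(v,\pi)$. □

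In particular, even $2^{N/\log^7N}$ examples cannot guarantee coverage $2^{-cN}$ for any constant $c<1$.

## 4. *Many μ-Formulas Shrink Together*

For a subcube $Q$, let $\mathrm{rel}(f,Q)$ be the set of variables on which the restriction of $f$ to $Q$ depends. If $f$ is a μ-formula, eliminating constants gives a μ-formula for this restriction whose leaves are exactly these variables.

A *$p$-random subcube* leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit, independently of the others. We use the following theorem, stated with a slightly weakened logarithmic factor.

THEOREM 4.1 (Håstad, Razborov, and Yao [9]). *If $f$ is a μ-formula with $\ell$ leaves, $0<p\le1/2$, and $Q$ is $p$-random, then*
$$\mathbf E\,|\mathrm{rel}(f,Q)|=O\big(p^\alpha\ell\log^3(1/p)+p\,\ell^{\theta}\big).$$

An arbitrary $D^+$ may be concentrated on the subcubes where shrinkage fails. We therefore need exponentially small failure probabilities, and we need them for many formulas at once.

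4.1 ONE FORMULA.

LEMMA 4.2. *For every $0<\delta<1$ and every sufficiently large integer $K$, there is a $c>0$ with the following property. If $L\ge\lceil K^\alpha\rceil$, the μ-formula $f$ has at most $L$ leaves, and $Q$ is $(1/K)$-random, then*
$$\Pr\big[|\mathrm{rel}(f,Q)|>LK^{-\alpha+\delta}\big]\le2^{-cL}.$$

PROOF. Let $w=\lceil K^\alpha\rceil$. Visit the nodes of $f$ from the leaves upward. Mark a node if at least $w$ of the leaves beneath it are not beneath a previously marked node. At most $L/w$ nodes are marked. Also mark the root and all lowest common ancestors of marked nodes. There are now at most $2(L/w+1)\le4L/w$ marks.

Cutting at the marked nodes divides $f$ into pieces on disjoint sets of variables. Each piece has fewer than $2w$ variables, since the gates are binary. Each has at most two inputs from other pieces, since the marks are closed under lowest common ancestors.

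For a piece $P$, let $Z_P$ count its variables that are relevant to $P$ on $Q$ for at least one setting of those inputs. If flipping a variable changes $f$, it changes the output of its own piece. Hence $|\mathrm{rel}(f,Q)|\le\sum_PZ_P$.

Applying Theorem 4.1 to each of the at most four settings gives $\mathbf EZ_P=O(\log^3K)$. For large $K$, therefore,
$$\mathbf E\sum_PZ_P=O(LK^{-\alpha}\log^3K)\le\tfrac12LK^{-\alpha+\delta}.$$
The $Z_P$ are independent and lie in $[0,2w]$. By Hoeffding's inequality, the probability in question is at most $\exp(-LK^{2(\delta-\alpha)}/(32w))$. □

4.2 MANY FORMULAS. A union bound over $T$ formulas gives failure probability $T2^{-cL}$, which is too large once $L$ has become small. The next lemma replaces the formula size in this exponent by the dimension of the cube.

LEMMA 4.3. *Let $\delta,K,c$ be as in Lemma 4.2. There are $C,c'>0$ such that the following holds for large $n$. Let $f_1,\ldots,f_T$ be μ-formulas on $n$ variables with at most $L$ leaves each, where $L\ge C\log(2T)$. Then all but a fraction $2^{-c'n}$ of $\{0,1\}^n$ can be partitioned into subcubes of dimension $\lceil n/(4K)\rceil$, on each of which every $f_j$ depends on at most $L'=LK^{-\alpha+\delta}$ variables.*

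PROOF. Take $C\ge\max(\lceil K^\alpha\rceil,2/c)$, and let $V_j$ be the set of variables of $f_j$. Choose a set $R$ containing each variable independently with probability $1/K$.

Given $x\in\{0,1\}^n$, begin with the subcube through $x$ whose free variables are $R$. As long as some $f_j$ depends on more than $L'$ variables on the current subcube, perform a *round*: take the least such $j$, and fix all variables of $V_j$ to their values in $x$. For fixed $R$ this procedure is a decision tree, so its final subcubes partition the cube.

Let $x$ be uniform, and fix a sequence $j_1,\ldots,j_t$. Put
$$U_k=V_{j_1}\cup\cdots\cup V_{j_k},\qquad U_0=\emptyset.$$
Let $E_k$ be the event that $f_{j_k}$ depends on more than $L'$ variables on the subcube through $x$ with free set $R\setminus U_{k-1}$. This event is determined by the choices of $x$ and $R$ on $U_k$.

Condition on those choices on $U_{k-1}$, which determine $E_1,\ldots,E_{k-1}$. Substituting the values of $x$ on $U_{k-1}$ into $f_{j_k}$ leaves a μ-formula with at most $L$ leaves. Its remaining variables receive a fresh $(1/K)$-random restriction. By Lemma 4.2, the conditional probability of $E_k$ is at most $2^{-cL}$.

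If the first $t$ rounds select $j_1,\ldots,j_t$, then all of $E_1,\ldots,E_t$ occur. Summing over sequences gives
$$\Pr[\text{at least }t\text{ rounds}]\le(T2^{-cL})^t\le2^{-cLt/2}.$$
For $t=\lceil n/(4KL)\rceil$, this is at most $2^{-cn/(8K)}$. Fewer than $t$ rounds fix fewer than $n/(4K)$ members of $R$. Also, by the Chernoff bound, $|R|\ge n/(2K)$ except with probability $e^{-n/(8K)}$.

Thus the final subcube has dimension greater than $n/(4K)$ except with probability $2^{-c'n}$, for a suitable $c'$. Fix an $R$ for which this bound holds over $x$, and subdivide these subcubes to the required dimension. □

THEOREM 4.4. *For every $0<\gamma<\beta$ there is a $C$ such that the following holds for large $N$. Let $f_1,\ldots,f_T$ be μ-formulas on $N$ variables, let $C\log(2T)\le L\le N$, and put*
$$d=\lceil N^{\beta-\gamma}L^\theta\rceil.$$
*Then all but at most $2^{N-d}$ vectors of $\{0,1\}^N$ can be partitioned into subcubes of dimension $d$, on each of which every $f_j$ depends on at most $L$ variables.*

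PROOF. Choose $\delta$ small, and then $K$ large enough for Lemma 4.2, so that
$$\frac{\log(4K)}{(\alpha-\delta)\log K}\le\theta+\frac\gamma2.$$
Set $n_0=L_0=N$, and define $n_{i+1}=\lceil n_i/(4K)\rceil$ and $L_{i+1}=L_iK^{-\alpha+\delta}$. Let $r$ be the first index with $L_r\le L$. Then $r=O(\log N)$ and $(4K)^{r-1}\le(N/L)^{\theta+\gamma/2}$, so
$$n_r\ge\frac{N^{\beta-\gamma/2}L^\theta}{4K}.$$

Apply Lemma 4.3 to the whole cube, then inside each resulting subcube, and so on for $r$ stages. Its hypothesis holds at stage $i<r$ because $L_i>L\ge C\log(2T)$. We obtain disjoint subcubes of dimension $n_r$, on which every formula depends on at most $L$ variables. They omit a fraction at most $r2^{-c'n_r}$ of the cube. For large $N$, this fraction is at most $2^{-d}$ and $n_r\ge d$. Subdivide to dimension $d$. □

4.3 CONJUNCTIONS OF μ-FORMULAS. Let $B_N$ be the least integer such that every conjunction of $N^2$ μ-formulas on $N$ variables has a DNF with at most $B_N$ terms. Different conjuncts may share variables.

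We use a result of Miltersen, Radhakrishnan, and Wegener [16]: for an absolute constant $C_2$, every $k$-CNF on $d$ variables has a DNF with at most $C_22^{d-d/(C_2k)}$ terms.

COROLLARY 4.5. *For every fixed $0<\gamma<\beta$ and large $N$, we have $B_N\le2^{N-N^{\beta-\gamma}}$.*

PROOF. Apply Theorem 4.4 with $\gamma/2$, $T=N^2$, and $L=\lceil C\log(2N^2)\rceil$. On each of the at most $2^{N-d}$ subcubes, the conjunction is an $L$-CNF. Convert each of these to DNF, and add one term for each omitted vector that satisfies the conjunction. The number of terms is at most
$$C_22^{N-d/(C_2L)}+2^{N-d}.$$
The claim follows because $d\ge N^{\beta-\gamma/2}$ and $L=O(\log N)$. □

## 5. *Learning Heuristics of Nearly Optimal Gain*

Let $\nu$ be a distribution on μ-formulas, thought of as the learner's uncertainty about the target. Call a set $g$ *$\epsilon$-safe* for $\nu$ if $\Pr_{f\sim\nu}[g\not\subseteq f]\le\epsilon$, and define
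$$\mathrm{Core}_\tau(\nu)=\{x:\Pr\nolimits_{f\sim\nu}[f(x)=0]\le\tau\}.$$
Each vector of the core is safe on its own, but the whole core need not be. We show that it suffices to cover the core with few safe sets, and then construct such covers.

5.1 FROM COVERS TO LEARNERS. Let $F_N$ be the set of functions computed by μ-formulas on $N$ variables. Counting labeled trees gives $\ln|F_N|=O(N\log N)$.

LEMMA 5.1. *Let $0<\epsilon,\tau<1$, and let $H$ be a family of subsets of $\{0,1\}^N$. Suppose that, for every distribution $\nu$ on $F_N$, the set $\mathrm{Core}_\tau(\nu)$ is covered by at most $B$ members of $H$ that are $\epsilon$-safe for $\nu$. If*
$$m\ge\frac{\ln|F_N|}{(\epsilon\tau)^2},$$
*then there is a learner that uses $m$ positive examples and, for every $f$ and $D^+$, with probability at least $1-4\epsilon$ outputs a $g\in H$ with $g\subseteq f$ and $D^+(g)\ge\epsilon/B$.*

PROOF. There are finitely many maps from sequences of $m$ examples to $H$, so the randomized learners form a compact simplex. Those that meet the requirement on a given instance $(f,D^+)$ form a closed subset. By compactness, it suffices to handle any finite set of instances. By the minimax theorem, it then suffices to succeed with average probability $1-4\epsilon$ when the instance is drawn from a known distribution on that finite set.

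Draw such an instance and examples $X_1,\ldots,X_m$. By the chain rule for mutual information, in natural units,
$$\sum_{t=0}^{m-1}I(f;X_{t+1}\mid X_1,\ldots,X_t)\le\ln|F_N|.$$
Fix a $t$ whose term is at most $(\epsilon\tau)^2$. Write $Y=(X_1,\ldots,X_t)$ and $X=X_{t+1}$, and let $\nu$ be the conditional distribution of $f$ given $Y$.

The learner chooses a cover for $\nu$ as in the hypothesis, using only $Y$. If $X\in\mathrm{Core}_\tau(\nu)$, it outputs the first member $g$ of the cover that contains $X$. Otherwise it outputs an arbitrary member of $H$, and we count a failure.

For the analysis, draw $f'$ from $\nu$, independently of $(f,X)$ given $Y$. The relative entropy of $(Y,X,f)$ with respect to $(Y,X,f')$ is $I(f;X\mid Y)$. By Pinsker's inequality, their total variation distance is at most $\epsilon\tau$. There are three ways to fail.

*Case* 1. $X$ is outside the core. Since $f(X)=1$ always, $\Pr[f'(X)=0]\le\epsilon\tau$. Conditional on $X$ being outside the core, $f'(X)=0$ has probability greater than $\tau$. This case therefore has probability at most $\epsilon$.

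*Case* 2. $X$ is in the core, but $g\not\subseteq f$. Given $(Y,X)$, the formula $f'$ has distribution $\nu$, for which $g$ is $\epsilon$-safe. The corresponding event for $f'$ thus has probability at most $\epsilon$. For $f$ it has probability at most $\epsilon+\epsilon\tau\le2\epsilon$.

*Case* 3. $X$ is in the core, but $D^+(g)<\epsilon/B$. Given the instance and $Y$, the cover is fixed and $X$ has distribution $D^+$. The members of probability below $\epsilon/B$ together have probability at most $\epsilon$.

The total failure probability is at most $4\epsilon$. □

5.2 SMALL COVERS EXIST.

LEMMA 5.2. *Fix $0<\epsilon<1$ and $0<\gamma<\beta$. For large $N$ and every distribution $\nu$ on $F_N$, the following hold.*

(a) *For $\tau=1/(4N^2)$, the set $\mathrm{Core}_\tau(\nu)$ is covered by at most $NB_N$ monomials that are $\epsilon$-safe.*

(b) *Let $L$ be an integer with $C\log(2N^2)\le L\le N$, where $C$ and $d$ are as in Theorem 4.4. For $\tau=(\epsilon/2)(2N+1)^{-L}$, the set $\mathrm{Core}_\tau(\nu)$ is covered by at most $2^{N-d+1}$ sets that are $\epsilon$-safe.*

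PROOF. (a) Draw $N$ batches of $N^2$ formulas independently from $\nu$. A monomial that is not $\epsilon$-safe implies all formulas of a given batch with probability at most $(1-\epsilon)^{N^2}$. The probability that this happens for some such monomial and some batch is at most $N3^N(1-\epsilon)^{N^2}=o(1)$.

A vector of the core satisfies all formulas of a given batch with probability at least $3/4$. The probability that some vector of the core satisfies no batch is therefore at most $2^N4^{-N}$.

Fix batches for which neither event occurs. Write the conjunction of each batch as a DNF with at most $B_N$ terms. All these terms together form the cover.

(b) Call a subcube $Q$ *wide* if $\Pr_{f\sim\nu}[|\mathrm{rel}(f,Q)|>L]>\epsilon/2$. Since $3^N(1-\epsilon/2)^{N^2}<1$, there are $N^2$ formulas such that, on every wide subcube, at least one of them depends on more than $L$ variables.

Apply Theorem 4.4 to these formulas, and treat each omitted vector as a subcube of dimension zero. This partitions the cube into at most $2^{N-d+1}$ subcubes, none of them wide. It remains to show that $g=Q\cap\mathrm{Core}_\tau(\nu)$ is $\epsilon$-safe for each such $Q$.

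Suppose that $|\mathrm{rel}(f,Q)|\le L$ and that $f(y)=0$ for some $y\in g$. Let $u$ be the monomial that fixes the variables of $\mathrm{rel}(f,Q)$ as in $y$. Then $u$ has at most $L$ literals, $Q\cap u$ meets the core, and $f$ vanishes on all of $Q\cap u$.

For any fixed $u$ such that $Q\cap u$ meets the core, the probability that $f\sim\nu$ vanishes on $Q\cap u$ is at most $\tau$. There are at most $(2N+1)^L$ monomials with at most $L$ literals. Hence
$$\Pr\nolimits_{f\sim\nu}[g\not\subseteq f]\le\epsilon/2+(2N+1)^L\tau=\epsilon.\qquad\square$$

THEOREM 5.3. *Fix $0<\epsilon<1$ and $0<\gamma<\beta$. For all large $N$, computationally unrestricted learners achieve the following with confidence $1-\epsilon$, from positive examples alone:*

(a) *gain $N^{\beta-\gamma}$ from $N^6$ examples, with a monomial as hypothesis;*

(b) *gain $N^{\beta-\gamma}(\log m)^\theta$ from $m$ examples, for every $N^6\le m\le2^N$.*

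PROOF. We apply the preceding results with $\epsilon/4$ and $\gamma/2$. Note that $g\subseteq f$ implies $D^-(g)=0$ for every $D^-$.

With the cover of Lemma 5.2(a), Lemma 5.1 requires $O(N^5\log N)\le N^6$ examples and gives coverage at least $\epsilon/(4NB_N)$. By Corollary 4.5, the gain is at least $N^{\beta-\gamma/2}-O(\log N)$. This proves (a), and also (b) when $\log m\le\log^3N$.

For larger $m$, put $L=\lfloor\log m/(4\log N)\rfloor$, which lies in the range allowed by Lemma 5.2(b). Lemma 5.1 now requires
$$O(N\log N)(2N+1)^{2L}\le O(N\log N)\,m^{3/4}\le m$$
examples. The gain is at least $N^{\beta-\gamma/2}L^\theta-O(1)$, which exceeds $N^{\beta-\gamma}(\log m)^\theta$ for large $N$. □

Theorems 3.2 and 5.3 give the optimal gain stated in the abstract. They also show that the exponent in Corollary 4.5 is exact.

COROLLARY 5.4. $B_N=2^{N-N^{\beta\pm o(1)}}$.

PROOF. The upper bound is Corollary 4.5. Lemmas 5.1 and 5.2(a), with $\epsilon=1/8$, give coverage $1/(8NB_N)$ with confidence $1/2$ from $N^6$ examples. Theorem 3.2 then forces $B_N\ge2^{N-O(N^\beta\log^3N)}$. □

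## 6. *Polynomial-Time Learners*

The learner of Theorem 5.3(a) uses polynomially many examples and outputs a μ-formula. We now show, conditionally, that almost none of its gain survives a polynomial bound on time.

Let $P:\{0,1\}^k\to\{0,1\}$. A *$P$-source* on $n$ variables first chooses a uniformly random tuple $S$ of $k$ distinct indices. It then supplies independent pairs $(u,P(u_S))$, with $u$ uniform in $\{0,1\}^n$.

*Assumption* 6.1. For every $c$ there are $k$ and $P$ such that no randomized $O(n^c)$-time algorithm distinguishes a $P$-source from a source of uniform $(n+1)$-bit strings with advantage at least $1/n^2$ for all large $n$.

This is a decisional form of the conjecture that learning $k$-juntas under the uniform distribution requires an exponent that grows with $k$. The usual candidate for $P$, due to Blum, Furst, Kearns, and Lipton [3], is the exclusive-or of a parity and a majority on disjoint variables.

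THEOREM 6.2. *Under Assumption 6.1, for every polynomial-time learner that outputs μ-formulas there is a constant $D$ such that, for infinitely many $N$, the learner does not achieve gain $D\log N$ with confidence $2/3$.*

PROOF. For a satisfiable μ-formula $g$, a shortest monomial implying $g$ can be found in polynomial time: take the shorter choice at each OR and combine the choices at each AND. Let $R(g)$ be its set of free variables, and put $R(0)=\emptyset$.

Let $z$ be a vector that makes every literal of $g$ true. If $y\in g$, then the smallest subcube containing $y$ and $z$ lies in $g$. Thus $y$ is within Hamming distance $|R(g)|$ of $z$, and
$$|g|\le(N+1)^{|R(g)|}.\tag{2}$$

Let $\mathcal A$ be the learner, stopped at its polynomial time bound; a malformed output is read as 0. The distinguisher constructed below runs in time $O(n^c)$, where $c$ depends only on $\mathcal A$. Take $k$ and $P$ from Assumption 6.1 for this $c$, and choose $d$ with $(1-2^{-k})^d\le0.01$.

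Use $N=2n+1$ variables $x_0,\ldots,x_{2n}$. Let $Z=\{i_1<\cdots<i_t\}$ be a uniformly random subset of $\{1,\ldots,2n\}$ of size $t=\lfloor n/(k+1)\rfloor$. By Chebyshev's inequality there is a constant $D$ such that, for large $n$, any fixed $D-1$ of these $2n$ indices include at least $d$ members of $Z$ with probability at least $0.99$. Suppose that $\mathcal A$ achieves gain $D\log N$ with confidence $2/3$ for all large $N$.

Choose successively $k$-tuples $S_1,\ldots,S_t$ of distinct indices from $\{1,\ldots,2n\}$, each uniformly among the indices outside $Z$ and the earlier tuples. At least $n$ indices remain available throughout.

In *experiment $l$*, for $0\le l\le t$, we run $\mathcal A$ with every negative example equal to $\vec0$. Positive examples have $x_0=1$ and $x_{i_j}=P(x_{S_j})$ for $j\le l$, and their other bits are uniform. Let $p_l$ be the probability that the output satisfies $|R(g)\cap Z|\ge d$.

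Experiment 0 is a legitimate run on the target $x_0$, and its output is independent of $Z$. With probability at least $2/3$ we have $|g|\ge N^D/2>(N+1)^{D-1}$, and then $|R(g)|\ge D$ by (2). Hence $p_0\ge0.66$.

For experiment $t$, choose $w_1,\ldots,w_t\in\{0,1\}^k$ uniformly and independently. Let $C_j$ be the clause that is false exactly when $x_{S_j}=w_j$ and $x_{i_j}=1-P(w_j)$. Then
$$f=x_0\wedge C_1\wedge\cdots\wedge C_t$$
is a μ-formula that accepts every positive example of the experiment. Except with probability $1/N$, the experiment agrees with a run on $f$ with the masked negative distribution. Thus $\Pr[g\not\subseteq f]\le1/3+1/N$.

The output $g$ of the experiment is independent of the $w_j$. Suppose that $|R(g)\cap Z|\ge d$, and fix a vector $y$ in the monomial that defines $R(g)$. With probability at least $0.99$, we have $w_j=y_{S_j}$ for some $j$ with $i_j\in R(g)$. Either $y$ or its neighbor in coordinate $i_j$ then violates $C_j$, although both lie in $g$. Consequently $0.99p_t\le1/3+1/N$, and $p_t\le0.35$ for large $N$.

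The distinguisher chooses $l\in\{1,\ldots,t\}$ uniformly, and chooses $Z,S_1,\ldots,S_{l-1}$ as above. It also chooses a uniformly random ordered list of $n$ still available indices. To form a positive example, it takes a pair $(u,b)$ from its source, places $u$ on the listed indices, sets $x_{i_l}=b$, and fills in the remaining bits as in experiment $l-1$. It accepts if $|R(g)\cap Z|\ge d$.

A $P$-source yields experiment $l$, and a uniform source yields experiment $l-1$. The advantage is therefore $(p_0-p_t)/t\ge0.31/t\ge1/n^2$ for all large $n$. The choice of $k$ and $P$ affects only the constant factor in the running time. This contradicts Assumption 6.1. □

## 7. *Conclusion*

For $k$-term DNF, Pitt and Valiant showed that a richer representation removes the obstacle to learning. For μ-formula heuristics without false positives, no representation does. With polynomially many examples, the guaranteed coverage remains $2^{-(1-o(1))N}$ whatever the learner's time and representation. Some generalization is nevertheless possible for every distribution, and its extent is governed by the exponent that controls both amplification and shrinkage of read-once formulas.

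Several questions remain. Can the factor $N^{o(1)}$ between Theorems 3.2 and 5.3 be reduced to a constant? Does Theorem 6.2 follow from R ≠ NP alone, or extend to hypotheses that are arbitrary circuits? What is the optimal gain for the Boolean threshold functions of [19]? The proof of Lemma 5.1 applies to any finite class, so an upper bound on the size of safe covers would give a learner for that class as well.
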